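\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,foot=1cm,bottom=4cm]{geometry}

\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\vz}{{\bf z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sos}{sos}
\DeclareMathOperator{\asos}{asos}
\DeclareMathOperator{\BSR}{BSR}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{remark}[Thm]{Remark}

\begin{document}

\title{Beyond Two Columns: Sharp Inapproximability of the SOS Rank of Split Biquadratic Forms and Uncomputability of the Asymptotic SOS Rank}
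\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well the sum-of-squares (SOS) rank of an $m\times n$ biquadratic form can be estimated when $n\ge3$ is fixed and $m$ is part of the input. The forms considered are SOS, have rational coefficients, and are positive definite in $\vx$ for some $\vy$, so they need at least $m$ squares.

Call a form split if it is a sum of $\lceil n/2\rceil$ forms in disjoint sets of at most two $y$-variables. For $n=3$ these are, up to a change of variables, the $y$-deficient forms of Xu, Cui and Qi. A split form needs at most $\lceil n/2\rceil(m+1)$ squares. We prove that, for every small $\eps>0$, it is NP-hard to distinguish split forms of SOS rank at most $(1+\eps)m$ from those of SOS rank at least $(\lceil n/2\rceil-\eps)m$. Both constants are optimal.

We then consider the asymptotic SOS rank, the number of squares needed per copy when many copies of a form share their $y$-variables. For this rank, and for forms that need not be split, the same gap problem is undecidable. In particular, for $m\times3$ forms no algorithm approximates the asymptotic SOS rank within a factor smaller than $2$, while the factor $2$ is attained. For $y$-deficient $m\times3$ forms, no algorithm attains a factor smaller than $4/3$. The proofs combine a new rank-preserving construction with the PCP theorem and with $\mathrm{MIP}^*=\mathrm{RE}$.
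\end{abstract}

\section{Introduction}

An $m\times n$ \emph{biquadratic form} $P(\vx,\vy)$ is a real polynomial that is a quadratic form in each of $\vx=(x_1,\dots,x_m)$ and $\vy=(y_1,\dots,y_n)$. We refer to the indices of $\vx$ as rows and to those of $\vy$ as columns. If $P$ is a sum of squares (SOS) of bilinear forms, its \emph{SOS rank} $\sos(P)$ is the least number of squares in such a sum. The largest SOS rank in this format is denoted by $\BSR(m,n)$. The following facts are known.

\begin{itemize}
\item Nonnegative $m\times2$ forms are SOS \cite{Ca73}, and $\BSR(m,2)=m+1$ \cite{BPSV19}.
\item The Zarankiewicz number $z(m,n)$ is a lower bound for $\BSR(m,n)$ \cite{CQX26}, and it is exceeded for $(m,n)=(4,3)$ \cite{XCQ26}.
\item $\BSR(m,3)=2m$ for $m\ge3$ \cite{BDZ26,BSSV22}.
\item $r=\BSR(m,n)$ satisfies $\binom{r+1}2\le\binom{m+1}2\binom{n+1}2$ \cite{BSSV22}.
\end{itemize}

These results concern the worst form in a format. Xu, Cui and Qi \cite{XCQ26} also ask how the structure of an individual form governs its rank. They introduce the \textbf{$y$-deficient forms}
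\[
P=P_1(\vx,y_1,y_2)+y_3^2\sum_{j=1}^m a_jx_j^2 ,
\]
bound their rank by decomposing the two summands separately, and raise the question of when the squares of the second summand can be absorbed by the first. For large $m$, no absorption means about $2m$ squares and complete absorption means about $m$ squares. We show that even these two extremes are computationally hard to tell apart.

Throughout, $n\ge3$ is fixed, $m$ varies, and
\[
h=\lceil n/2\rceil .
\]
The input forms are SOS, have rational coefficients, and are nondegenerate in the sense that $P(\cdot,\vy)$ is positive definite for some $\vy$.

Our first result concerns \textbf{split forms}, the $n$-column version of $y$-deficient forms. Their SOS rank lies between $m$ and $h(m+1)$. Theorem~\ref{thm:NP} shows that it is NP-hard to distinguish
\[
\sos(P)\le(1+\eps)m\qquad\text{from}\qquad\sos(P)\ge(h-\eps)m .
\]
Thus, unless $\mathrm P=\mathrm{NP}$, no efficient algorithm has a better asymptotic guarantee than the splitting bound, which does not even read the coefficients.

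Our second result concerns repeated copies of one form. Put
\[
P^{(k)}(\vx^1,\dots,\vx^k,\vy)=\sum_{t=1}^kP(\vx^t,\vy),\qquad
\asos(P)=\lim_{k\to\infty}\frac{\sos(P^{(k)})}{k}=\inf_{k\ge1}\frac{\sos(P^{(k)})}{k}.
\]
The limit exists and equals the infimum by subadditivity. We call it the \textbf{asymptotic SOS rank}. For $P=x_1^2(y_1^2+\dots+y_n^2)$, finding $\sos(P^{(k)})$ is Hurwitz's problem on sums of squares, and the Hurwitz--Radon identities give $\asos(P)=1$; see \cite{Sh00}. For nondegenerate SOS forms with two columns, $\asos(P)=m$. Theorem~\ref{thm:RE} shows that from three columns on, no algorithm distinguishes
\[
\asos(P)\le(1+\eps)m\qquad\text{from}\qquad\asos(P)\ge(h-\eps)m ,
\]
whatever its running time. This gap is optimal for $n=3$. The forms in that theorem need not be split. For $y$-deficient $m\times3$ forms, Theorem~\ref{thm:def} gives undecidability with $4/3$ in place of $2$.

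Minimizing a biquadratic form over two spheres is known to be NP-hard when both dimensions grow \cite{LNQY09}. The closest hardness results on rank known to us are those of Tun\c{c}el, Vavasis and Xu \cite{TVX22}, on writing a symmetric matrix as a diagonal matrix plus a positive semidefinite matrix of low rank. We know of no earlier inapproximability result for the biquadratic SOS rank with a fixed number of columns.

Several of our tools come from elsewhere. The use of Gram matrices and of real zeros to restrict a decomposition is classical \cite{CLR95}, and it underlies the lower bounds in \cite{BDZ26,BSSV22,CQX26,XCQ26}. Encoding Label Cover as a linear subspace follows \cite{GRSW16,BRS17}. The sources of hardness are the PCP theorem \cite{ALMSS98}, the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY20}, and parallel repetition \cite{Raz98,Yu16}. The new ingredient is Theorem~\ref{thm:transfer}. It uses a perturbation of small rank to impose linear equations, to any prescribed accuracy, on the Gram matrices of all the forms $P^{(k)}$ at once.

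Section 2 describes the Gram matrices of the forms we use, and Section 3 proves the transfer theorem. Section 4 applies it to systems of linear equations. Sections 5 and 6 prove NP-hardness and undecidability. Section 7 lists open problems.

\section{Split Biquadratic Forms and Gram Matrices}

When $n$ is odd we set $y_{n+1}=0$. The norm $\|\cdot\|$ of a matrix is its operator norm, and $\Sym_k$ is the space of real symmetric $k\times k$ matrices.

\begin{Def}
An $m\times n$ biquadratic form $P$ is \textbf{split} if $P=\sum_{a=1}^hP_a(\vx,y_{2a-1},y_{2a})$ for some biquadratic forms $P_a$. It is \textbf{nondegenerate} if $P(\cdot,\vy)$ is positive definite for some $\vy\in\R^n$.
\end{Def}

For $n=3$ a split form is $P_1(\vx,y_1,y_2)+y_3^2T(\vx)$. Diagonalizing $T$ makes it $y$-deficient. This can be done over $\mathbb Q$ in polynomial time, and it changes none of the ranks $\sos(P^{(k)})$.

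\begin{Prop}[The splitting bound]\label{prop:basic}
A nondegenerate SOS form satisfies $m\le\asos(P)\le\sos(P)$. If it is also split, then $\sos(P)\le h(m+1)$ and $\asos(P)\le hm$.
\end{Prop}

\begin{proof}
For a suitable $\vy$, the quadratic form $P^{(k)}(\cdot,\vy)$ has rank $km$, so $\sos(P^{(k)})\ge km$. If $P$ is split, each $P_a$ is a restriction of $P$ and is therefore nonnegative. It is a sum of $m+1$ squares by \cite{Ca73,BPSV19}. The same argument gives $\sos(P^{(k)})\le h(km+1)$.
\end{proof}

Partition the rows into \emph{groups}, numbered by distinct integers, and let $p(j)$ be the number of the group containing row $j$. Define
\[
\ell_{p,a}(\vy)=y_{2a-1}-p\,y_{2a}\qquad(1\le a\le h).
\]
Let $\vz\in\R^h\otimes\R^m$ be the vector with entries $x_j\ell_{p(j),a}(\vy)$. The coordinates with a given $a$ form the $a$th \emph{slot}. For a symmetric matrix $G=(G^{ac})_{a,c=1}^h$ with $m\times m$ blocks, put
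\[
P_G=\vz^\top G\vz .
\]
If $G^{ac}=0$ for $a\ne c$, then $P_G$ is split. If $G^{11}\succ0$, then $P_G$ is nondegenerate, as one sees at $\vy=(1,0,\dots,0)$. Moreover $P_G^{(k)}=P_{G\otimes I_k}$, where all $k$ copies of a row stay in the group of that row.

A symmetric matrix $K=(K^{ac})$ is \emph{alternating} if $K^{aa}=0$ for all $a$ and every $K^{ac}$ is antisymmetric and block diagonal with respect to the groups.

\begin{Lem}\label{lem:gram}
The form $P_G$ is a sum of $r$ squares if and only if there is an alternating matrix $K$ such that $G+K\succeq0$ and $\rank(G+K)\le r$.
\end{Lem}

\begin{proof}
We first show that a symmetric matrix $K$ satisfies $\vz^\top K\vz\equiv0$ exactly when it is alternating. The coefficient of $x_jx_{j'}$ is a nonzero multiple of
\[
\sum_{a,c}K^{ac}_{jj'}\,\ell_{p,a}\,\ell_{p',c},\qquad p=p(j),\quad p'=p(j').
\]
Suppose $p\ne p'$. The forms $\ell_{p,a}$ and $\ell_{p',a}$ are then a basis of the linear forms in $\vy$, provided that for odd $n$ we count $\ell_{p,h}=\ell_{p',h}=y_n$ once. The $h^2$ products are distinct monomials in this basis. Hence the coefficient vanishes exactly when all $K^{ac}_{jj'}$ vanish. If $p=p'$, it vanishes exactly when $K^{ac}_{jj'}+K^{ca}_{jj'}=0$ for all $a,c$. Since $K^{ca}_{jj'}=K^{ac}_{j'j}$, the claim follows, and with it the ``if'' part.

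Conversely, let $P_G=\sum_{t=1}^rf_t^2$. If $\ell_{p(j),a}(\vy)=0$ for every $a$, then $P_G(e_j,\vy)=0$, so $f_t(e_j,\vy)=0$. Thus $f_t(e_j,\cdot)$ is a linear combination of the $\ell_{p(j),a}$, and $f_t=c_t^\top\vz$ for some vector $c_t$. The matrix $K=\sum_tc_tc_t^\top-G$ is alternating by the claim.
\end{proof}

\begin{remark}
When all groups are singletons, the only alternating matrix is zero. Hence the $y$-deficient form $\sum_{j=1}^mx_j^2\big((y_1-jy_2)^2+y_3^2\big)$ has SOS rank $2m$. Its asymptotic SOS rank is $m$, by the two-square identity. Since $\BSR(4,3)=8$ \cite{BDZ26}, the largest SOS rank of a $y$-deficient $4\times3$ form is $8$.
\end{remark}

\section{A Transfer Theorem}

We now restrict the alternating matrix in Lemma~\ref{lem:gram} to a small neighborhood of a prescribed affine space.

\begin{Def}
Partition $d=Nb$ indices into $N$ groups of size $b$. A \textbf{pencil} $\cK$ consists of a rational alternating $hd\times hd$ matrix $K_0$ with $I+K_0\succeq0$ and, for $a\ne c$, linear spaces $\cE^{ac}=\cE^{ca}$ of antisymmetric block diagonal $d\times d$ matrices, given by rational spanning sets. For $k\ge1$, let $\cK(k)$ be the set of alternating $hdk\times hdk$ matrices $K$ with
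\[
K^{ac}\in K_0^{ac}\otimes I_k+\cE^{ac}\otimes\Sym_k\qquad(a\ne c).
\]
\end{Def}

For a symmetric matrix $S$, let $\rank_\delta S$ be the number of its eigenvalues that exceed $\delta$. For an $m\times n$ SOS form, write
\[
r_k(P)=\frac{\sos(P^{(k)})}{km}.
\]

\begin{Thm}[Transfer from pencils to forms]\label{thm:transfer}
Given a pencil $\cK$ and rational numbers $\eps,\delta\in(0,1)$, one can compute a nondegenerate SOS $m\times n$ form $P$ with rational coefficients such that the following hold for every $k\ge1$.
\begin{enumerate}
\item[(i)] If $K\in\cK(k)$ and $I+K\succeq0$, then $r_k(P)\le\dfrac{\rank(I+K)}{kd}+\eps$.
\item[(ii)] There is $K\in\cK(k)$ with $I+K\succeq-\delta I$ and $r_k(P)\ge\dfrac{\rank_\delta(I+K)}{kd}-\eps$.
\end{enumerate}
If $K_0=0$, then $P$ is split. For fixed $n$, the running time is polynomial in the input length and $1/\eps$.
\end{Thm}

\begin{proof}
\textbf{Preparation.}
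We begin with the standard device that makes a space of operators reflexive. Replace each $b\times b$ block $X$ in the pencil by $X\otimes I_b$. This multiplies $d$ and all the ranks in the statement by $b$, so it suffices to treat the new pencil. From now on $d=Nb^2$, and each group is identified with $\R^b\otimes\R^b$. The vectors
\[
e_\beta\otimes e_{\beta'},\qquad e_\beta\otimes{\bf1},\qquad\sum_{\beta=1}^b e_\beta\otimes e_\beta
\]
are called \emph{probes}; here $\bf1$ is the all-ones vector. For a probe $v$ let $\hat v=(v,\dots,v)\in\R^d$. For a block diagonal $d\times d$ matrix $Y$ we have
\begin{equation}\label{eq:probe}
Y\hat v\in\cE^{ca}\hat v\ \text{ for all probes }v\quad\Longrightarrow\quad Y\in\cE^{ca}.
\end{equation}
Indeed, the first family of probes shows that each block of $Y$ has the form $\sum_{\beta'}X_{\beta'}\otimes e_{\beta'}e_{\beta'}^\top$. The second shows that $X_{\beta'}$ does not depend on $\beta'$. Finally, a matrix $X\otimes I_b$ is determined by its value on the last probe.

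\medskip
\noindent\textbf{Construction of the form.}
Let $\cT$ be the set of pairs $t=(a,v)$ of a slot and a probe, and let $T=|\cT|$. Let $Q$ be the least power of two with $Q\ge2hT/\eps$. Choose distinct rows $w'_0$ and $w'_t$ $(t\in\cT)$ of a $Q\times Q$ Hadamard matrix. Put $[Q]=\{1,\dots,Q\}$ and $\Omega=[Q]\sqcup\cT$, and define
\[
w_0=(w_0',0),\qquad w_t=(w_t',e_t)\qquad\text{in }\R^\Omega .
\]
These vectors are pairwise orthogonal. Their entries on $[Q]$ are $\pm1$, and $w_t$ is the only one that is nonzero at the coordinate $t$.

Take one copy of the $N$ groups for each $g\in\Omega$, all regarded as different groups. Thus $m=(Q+T)d$, and we identify $\R^{hm}$ with $\R^\Omega\otimes\R^h\otimes\R^d$. For $t=(a,v)$ let $u_t=w_t\otimes e_a\otimes\hat v$. Define
\[
U=\operatorname{span}\{u_t:t\in\cT\},\qquad
V=\sum_{t=(a,v)}\ \sum_{c\ne a}w_t\otimes e_c\otimes\cE^{ca}\hat v .
\]
Then $U\perp V$ and $\dim U+\dim V\le Thd$. The orthogonal projections $\Pi_U$ and $\Pi_V$ are rational and preserve each slot.

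When we work with $P^{(k)}$, fixed matrices are tensored with $I_k$ and fixed subspaces with $\R^k$, without a change of notation. For $K\in\cK(k)$ write $\widetilde K=I_\Omega\otimes K$. The orthogonality of the $w_t$, the equality $K^{aa}=0$ and the definition of $V$ give
\begin{equation}\label{eq:UV}
\Pi_U\widetilde K\Pi_U=0,\qquad(\widetilde K-\widetilde K_0)U\subseteq V .
\end{equation}
Let $G_0=I+\widetilde K_0$. For a rational $\eta\in(0,1)$ to be chosen below, set
\[
G=G_0+B,\qquad B=-(1-\eta)G_0\Pi_UG_0+\frac{h^2}{\eta}\Pi_V,\qquad P=P_G .
\]
For $P^{(k)}$, the perturbation $B$ has rank at most $kThd$.

We use two facts about $S=I+\widetilde K$ when $K\in\cK(k)$ and $S\succeq0$:
\begin{equation}\label{eq:bessel}
S\preceq hI,\qquad S\succeq S\Pi_US .
\end{equation}
The first holds because the $h$ diagonal slot blocks of $S$ are identity matrices. The second holds because $\Pi_US\Pi_U=\Pi_U$, so that $S^{1/2}\Pi_US^{1/2}$ is an orthogonal projection. Taking $S=G_0$ gives $G\succeq\eta G_0\succeq0$ and $G^{11}\succeq\eta I$. Hence $P$ is SOS and nondegenerate. If $K_0=0$, then $G$ preserves each slot, so $P$ is split.

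\medskip
\noindent\textbf{Upper bound.}
Let $K$ be as in (i). Put $S=I+\widetilde K$ and $D=(S-G_0)\Pi_U$. By \eqref{eq:UV} and \eqref{eq:bessel}, the range of $D$ lies in $V$ and $\|D\|\le h$. For every vector $\zeta$,
\begin{align*}
\zeta^\top S\zeta\ \ge\ |\Pi_UG_0\zeta+D^\top\zeta|^2
&\ \ge\ (1-\eta)|\Pi_UG_0\zeta|^2-\eta^{-1}|D^\top\zeta|^2\\
&\ \ge\ (1-\eta)|\Pi_UG_0\zeta|^2-h^2\eta^{-1}|\Pi_V\zeta|^2\ =\ -\zeta^\top B\zeta .
\end{align*}
Thus $S+B=G+(\widetilde K-\widetilde K_0)$ is positive semidefinite. Lemma~\ref{lem:gram} gives
\[
\sos(P^{(k)})\le(Q+T)\rank(I+K)+kThd ,
\]
and (i) follows on dividing by $km$.

\medskip
\noindent\textbf{The exact equations and the choice of $\eta$.}
Let $\cL$ be the space of all real $hm\times hm$ matrices $Y$, not necessarily symmetric, such that $Y^{aa}=0$ and each $Y^{ac}$ is block diagonal with respect to the groups. Such a matrix is a direct sum $\bigoplus_{g\in\Omega}Y_g$. Define
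\[
\Phi(Y)=(I-\Pi_V)Y\Pi_U\qquad(Y\in\cL).
\]
We claim that if $\Phi(Y)=0$, then the matrices $Y_g$ with $g\in[Q]$ are all equal and satisfy $Y_g^{ca}\in\cE^{ca}$.

Fix $t=(a,v)$ and $c\ne a$. Since $Yu_t\in V$, there are vectors $\nu_{t'}\in\R^d$, with $\nu_t\in\cE^{ca}\hat v$, such that
\[
w_t(g)\,Y_g^{ca}\hat v=\sum_{t'\in\cT}w_{t'}(g)\,\nu_{t'}\qquad(g\in\Omega).
\]
Taking $g=t'\ne t$ gives $\nu_{t'}=0$. Hence $Y_g^{ca}\hat v=\nu_t$ for all $g\in[Q]$. The probes span $\R^b\otimes\R^b$, so $Y_g^{ca}$ is independent of $g\in[Q]$. It lies in $\cE^{ca}$ by \eqref{eq:probe}. This proves the claim.

The map $\Phi$ is rational and does not depend on $\eta$ or $k$. By Gaussian elimination, compute a rational linear map $\Psi$ from the $hm\times hm$ matrices to $\cL$ with $\Phi\Psi\Phi=\Phi$. Let $C$ be one plus the sum of the absolute values of its entries in the bases of matrix units. If $\mathrm{id}$ is the identity map on $\R^{k\times k}$, the triangle inequality gives
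\begin{equation}\label{eq:cb}
\|(\Psi\otimes\mathrm{id})(X)\|\le C\|X\|\qquad\text{for all }k\text{ and }X .
\end{equation}
We choose
\[
\eta=\Big(\frac{\delta}{2Ch^3}\Big)^2 .
\]
This number has polynomial bit length, so the construction runs in the stated time.

\medskip
\noindent\textbf{Lower bound.}
By Lemma~\ref{lem:gram} there is an alternating matrix $\Lambda=\bigoplus_{g\in\Omega}\Lambda_g$ such that
\[
H=I+\Lambda+B\succeq0,\qquad\rank H=\sos(P^{(k)}).
\]
Put $Z=\Lambda-\widetilde K_0$. Let $u\in U$ and $\zeta\in V^\perp$ be unit vectors, each lying in a single slot. Since $\Pi_UG_0u=u$ and $\Pi_Vu=0$,
\[
u^\top Hu=\eta,\qquad\zeta^\top H\zeta\le1,\qquad\zeta^\top Hu=\zeta^\top Zu+\eta\,\zeta^\top G_0u .
\]
The Cauchy--Schwarz inequality for $H$ yields $|\zeta^\top Zu|\le\sqrt\eta+h\eta\le2h\sqrt\eta$. This bounds every slot block of $(\Phi\otimes\mathrm{id})(Z)$, so that matrix has norm at most $2h^2\sqrt\eta$. By \eqref{eq:cb}, the matrix
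\[
Y=Z-(\Psi\Phi\otimes\mathrm{id})(Z)\in(\ker\Phi)\otimes\R^{k\times k}
\]
satisfies $\|Z-Y\|\le\delta/h$.

By the claim, for each $a<c$ there is a single matrix in $K_0^{ac}\otimes I_k+\cE^{ac}\otimes\R^{k\times k}$ that is within $\delta/h$ of $\Lambda_g^{ac}$ for all $g\in[Q]$. Let $K^{ac}$ be its antisymmetric part. Then $K^{ac}$ lies in $K_0^{ac}\otimes I_k+\cE^{ac}\otimes\Sym_k$. It is still within $\delta/h$ of each $\Lambda_g^{ac}$, because the latter are antisymmetric. These blocks define $K\in\cK(k)$ with
\begin{equation}\label{eq:close}
\|\Lambda_g-K\|\le\delta\qquad(g\in[Q]).
\end{equation}

The subspace $w_0\otimes\R^{hdk}$ is orthogonal to $V$, and the quadratic form $B$ is nonpositive on $V^\perp$. Restricting $H\succeq0$ to this subspace gives $I+Q^{-1}\sum_{g\in[Q]}\Lambda_g\succeq0$. Hence $I+K\succeq-\delta I$.

Finally, \eqref{eq:close} and Weyl's inequality give $\rank(I+\Lambda_g)\ge\rank_\delta(I+K)$ for $g\in[Q]$. Therefore
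\[
\sos(P^{(k)})\ge Q\rank_\delta(I+K)-kThd .
\]
Divide by $km=k(Q+T)d$. Since $\rank_\delta(I+K)\le khd$, the result is at least $\rank_\delta(I+K)/(kd)-2hT/Q$. This proves (ii).
\end{proof}

\section{Forms from Systems of Linear Equations}

A \emph{system} is a rational affine subspace $\cA\subseteq\R^{L\times q}$ with a rational base point $\xi^0\in\cA$. We view a point as $L$ \emph{lists} $(\xi_{e1},\dots,\xi_{eq})$, $1\le e\le L$. We require that either $\xi^0=0$ or every list of $\xi^0$ is a probability vector.

Let $\cA(k)$ be the set of arrays $\xi=(\xi_{e\omega})$ of matrices in $\Sym_k$ that satisfy the equations of $\cA$, with each constant multiplied by $I_k$. Write $\tau=k^{-1}\tr$, and for $f\in\{\pm1\}^q$ put $\xi_e(f)=\sum_\omega f_\omega\xi_{e\omega}$.

\begin{Def}
An array $\xi$ is \textbf{perfect} if each of its lists consists of mutually orthogonal projections with sum $I_k$. It is \textbf{$\delta$-bounded} if $\|\xi_e(f)\|\le1+\delta$ for all $e$ and $f$. Its \textbf{mass} is
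\[
\mu(\xi)=\frac1L\sum_{e,\omega}\tau(\xi_{e\omega}^2)=\mathbb E_{e,f}\,\tau\big(\xi_e(f)^2\big),
\]
where $e$ and $f$ are uniformly distributed.
\end{Def}

\begin{Prop}\label{prop:system}
Given a system and rational $\eps,\delta\in(0,1/2]$, one can compute a nondegenerate SOS $m\times n$ form $P$ with rational coefficients such that the following hold for every $k\ge1$.
\begin{enumerate}
\item[(i)] If $\cA(k)$ contains a perfect array, then $r_k(P)\le1+\eps$.
\item[(ii)] If every $\delta$-bounded array in $\cA(k)$ has mass at most $\eps/(8h^2)$, then $r_k(P)\ge h-\eps$.
\end{enumerate}
If $\xi^0=0$, then $P$ is split. For fixed $n,q,\eps,\delta$, the running time is polynomial.
\end{Prop}

\begin{proof}
Let $\gamma_1,\dots,\gamma_h$ be pairwise anticommuting symmetric integer matrices of size $b=2^h$ with $\gamma_a^2=I$. For example, take
\[
\gamma_a=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(a-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(h-a)} .
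\]
Use one group of size $b$ for each tuple $i=(e,f^1,\dots,f^h)$, where the $f^a$ are sign vectors. For $a\ne c$, let $K^{ac}(\xi)$ be block diagonal with $i$th block
\[
\gamma_a\gamma_c\otimes\xi_e(f^af^c),
\]
where $f^af^c$ is the entrywise product. These blocks define an alternating matrix $K(\xi)$.

If $\xi$ is perfect, then $\xi_e(f^a)\xi_e(f^c)=\xi_e(f^af^c)$, and this equals $I$ for $a=c$. The part of $I+K(\xi)$ belonging to group $i$ is then $A^\top A$, where
\[
A=\big(\gamma_1\otimes\xi_e(f^1)\ \ \cdots\ \ \gamma_h\otimes\xi_e(f^h)\big).
\]
Thus $I+K(\xi)$ is positive semidefinite of rank $kd$. An array of probability vectors is a convex combination of perfect scalar arrays, so $I+K(\xi^0)\succeq0$ for both kinds of base point.

Apply Theorem~\ref{thm:transfer}, with parameters $\eps/2$ and $\delta$, to the pencil
\[
K_0=K(\xi^0),\qquad\cE^{ac}=\{K^{ac}(\xi):\xi\in\cA-\xi^0\}.
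\]
This gives (i).

For (ii), take $K\in\cK(k)$ from part (ii) of that theorem. Each block $K^{ac}$ equals $K^{ac}(\xi)$ for some $\xi\in\cA(k)$, which may depend on $a,c$. Restricting $I+K\succeq-\delta I$ to the slots $a,c$ gives $\|K^{ac}\|\le1+\delta$. As $i$ varies, $(e,f^af^c)$ is uniformly distributed. Hence $\xi$ is $\delta$-bounded, and the squared Frobenius norm of $K^{ac}$ is $kd\,\mu(\xi)$. It follows that $\tr K^2\le kd\eps/8$.

An eigenvalue of $I+K$ that is at most $\delta$ comes from an eigenvalue of $K$ that is at most $-1/2$. There are at most $kd\eps/2$ of these. So $\rank_\delta(I+K)\ge(h-\eps/2)kd$, and (ii) follows.
\end{proof}

\section{NP-Hardness at the Splitting Bound}

A \emph{Label Cover} instance is a bipartite multigraph without isolated vertices, together with a map $\pi:[q]\to[q]$ for each edge $(s,t)$. A labeling of the vertices by $[q]$ satisfies the edge if $\pi$ sends the label of $s$ to the label of $t$. We use the following consequence of the PCP theorem and parallel repetition \cite{ALMSS98,Raz98}. For every $\theta>0$ there is $q$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which no labeling satisfies more than a fraction $\theta$ of them.

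\begin{Thm}[Sharp inapproximability for split forms]\label{thm:NP}
Fix $n\ge3$ and $0<\eps<1/2$. Given a nondegenerate split SOS $m\times n$ form $P$ with rational coefficients, it is NP-hard to distinguish
\[
\sos(P)\le(1+\eps)m\qquad\text{from}\qquad\sos(P)\ge\big(\lceil n/2\rceil-\eps\big)m .
\]
For $n=3$ the form may be taken to be $y$-deficient.
\end{Thm}

\begin{proof}
We may assume that $\eps$ is rational. Put $\theta=\eps/(40h^2)$ and take a Label Cover instance for this $\theta$. Form a system with one list $\xi_s$ for each left vertex $s$, and with $\lceil1/\theta\rceil$ lists for each edge. Require all lists attached to edges with the same right vertex $t$ to be equal, and call their common value $\xi_t$. For each edge $(s,t)$ with map $\pi$, impose
\[
\xi_{t\beta}=\sum_{\alpha:\ \pi(\alpha)=\beta}\xi_{s\alpha}\qquad(\beta\in[q]).
\]
The equations are homogeneous, so we take $\xi^0=0$. Proposition~\ref{prop:system} with $\delta=1/2$ produces a split form $P$ in polynomial time. We use it with $k=1$.

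\medskip
\noindent\textbf{Satisfiable instances.}
The indicator vectors of a labeling that satisfies all edges form a perfect array. Hence $\sos(P)\le(1+\eps)m$.

\medskip
\noindent\textbf{Instances of value at most $\theta$.}
Let $\xi\in\cA$ be $\frac12$-bounded and put $\xi'=\frac23\xi$. Every list of $\xi'$ has $\ell_1$-norm at most $1$. Label the vertices independently, giving each vertex $s$ the label $\omega$ with probability at least $|\xi'_{s\omega}|$. An edge $(s,t)$ is satisfied with probability at least
\[
\sum_\beta|\xi'_{t\beta}|\sum_{\pi(\alpha)=\beta}|\xi'_{s\alpha}|\ \ge\ \sum_\beta(\xi'_{t\beta})^2 .
\]
So the lists attached to edges have average squared length at most $\theta$. The remaining lists have squared length at most $1$ and make up at most a fraction $\theta$ of all lists. Therefore $\mu(\xi)\le\frac94\cdot2\theta\le\eps/(8h^2)$, and $\sos(P)\ge(h-\eps)m$.
\end{proof}

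An algorithm \emph{approximates} a positive quantity within a factor $c$ if its output lies between that quantity and $c$ times that quantity.

\begin{Cor}\label{cor:NP}
Assume $\mathrm P\ne\mathrm{NP}$. For fixed $n\ge3$, no polynomial-time algorithm approximates the SOS rank of rational nondegenerate split SOS forms within a constant factor smaller than $\lceil n/2\rceil$. When $n$ is unrestricted, no constant factor is attainable in polynomial time.
\end{Cor}

\begin{proof}
If $c<h$, choose $\eps$ with $c(1+\eps)<h-\eps$ and apply Theorem~\ref{thm:NP}. For the second statement take $n>2c$.
\end{proof}

\begin{remark}
By Proposition~\ref{prop:basic}, the number $h(m+1)$ approximates the SOS rank of these forms within the factor $h(1+1/m)$. So the threshold $h$ is exact for split forms. It is also exact for all nondegenerate SOS forms when $n=3$, because $\BSR(m,3)=2m$. For general $n$, the last bound quoted in the introduction gives $\BSR(m,n)\le(m+1)(n+1)/\sqrt2$. Thus the best factor for all nondegenerate SOS forms is of order $n$.
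\end{remark}

\section{Uncomputability of the Asymptotic SOS Rank}

A \emph{game} consists of a finite answer set $\cO$ and a list of question pairs $(s_e,t_e)$, $1\le e\le L$, each with a set $F_e\subseteq\cO\times\cO$ of accepted answer pairs. Repetitions in the list represent a rational distribution on questions. We need the following known result.

\begin{Thm}[\cite{JNVWY20,Yu16}]\label{thm:MIP}
There is an algorithm that takes a Turing machine and a rational $\theta\in(0,1)$ and outputs a game with the following properties.
\begin{enumerate}
\item[(i)] If the machine halts, there are $k$ and projections $A^s_\alpha,B^t_\beta\in\Sym_k$ with $\sum_\alpha A^s_\alpha=\sum_\beta B^t_\beta=I$, such that $A^{s_e}_\alpha$ and $B^{t_e}_\beta$ commute for all $e,\alpha,\beta$, and their product is zero when $(\alpha,\beta)\notin F_e$.
\item[(ii)] If it does not halt, then for all $k$ and all positive semidefinite $A^s_\alpha,B^t_\beta\in\Sym_k$ with $\sum_\alpha A^s_\alpha\preceq I$ and $\sum_\beta B^t_\beta\preceq I$,
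\[
\frac1L\sum_e\sum_{(\alpha,\beta)\in F_e}\tau\big(A^{s_e}_\alpha B^{t_e}_\beta\big)\le\theta .
\]
\end{enumerate}
\end{Thm}

We explain how this formulation follows from the cited papers. The game of \cite{JNVWY20} has entangled value at most $1/2$ if the machine does not halt. If it halts, the game has a perfect finite-dimensional strategy that is projective, consistent and commuting; see also \cite[Theorem~3.2]{MS24}. Restricting to the support of the shared state, and regarding a complex space as a real one, gives (i).

By \cite[Theorem~1]{Yu16}, the $\nu$-fold parallel repetition of a game of entangled value at most $1/2$ has entangled value $O(\nu^{-1/4}\log\nu\,\log|\cO|)$, with an absolute constant. So a computable $\nu$ brings the value below $\theta$. Tensor powers preserve (i). The sum in (ii) is at most the entangled value, as one sees by completing the two families to measurements on a maximally entangled state.

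Given such a game, let $q=|\cO|^2$ and index the entries of a list by pairs $\omega=(\alpha,\beta)$. Consider the homogeneous linear equations
\begin{equation}\label{eq:game}
\begin{aligned}
&\xi_{e\omega}=0\text{ for }\omega\notin F_e,
&\qquad&\textstyle\sum_\beta\xi_{e,(\alpha,\beta)}\text{ depends only on }(s_e,\alpha),\\
&\textstyle\sum_\omega\xi_{e\omega}\text{ does not depend on }e,
&&\textstyle\sum_\alpha\xi_{e,(\alpha,\beta)}\text{ depends only on }(t_e,\beta).
\end{aligned}
\end{equation}
For a solution we write $\sigma=\sum_\omega\xi_{e\omega}$.

\begin{Lem}\label{lem:game}
If the machine halts, then \eqref{eq:game} has a perfect solution for some $k$. If it does not halt, then for every $k$, every solution in $\Sym_k$ with $\sigma\preceq I$ and $\xi_{e\omega}\succeq-(\theta/q)I$ for all $e,\omega$ has mass at most $5\theta$.
\end{Lem}

\begin{proof}
In the first case take $\xi_{e,(\alpha,\beta)}=A^{s_e}_\alpha B^{t_e}_\beta$.

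In the second case put $M_{e\omega}=\xi_{e\omega}+(\theta/q)I\succeq0$. By \eqref{eq:game}, the matrices
\[
A^{s_e}_\alpha=\sum_\beta M_{e,(\alpha,\beta)},\qquad B^{t_e}_\beta=\sum_\alpha M_{e,(\alpha,\beta)}
\]
are well defined. They are positive semidefinite, and each family sums to $\sigma+\theta I\preceq2I$. For $\omega=(\alpha,\beta)$, both matrices dominate $M_{e\omega}$, so $\tau(M_{e\omega}^2)\le\tau(A^{s_e}_\alpha B^{t_e}_\beta)$. Theorem~\ref{thm:MIP}(ii), applied to $A/2$ and $B/2$, gives
\[
\frac1L\sum_e\sum_{\omega\in F_e}\tau(M_{e\omega}^2)\le4\theta .
\]
Since $\xi_{e\omega}^2\preceq M_{e\omega}^2+(\theta/q)^2I$ and $\xi_{e\omega}=0$ outside $F_e$, the mass is at most $5\theta$.
\end{proof}

\begin{Thm}[An undecidable gap for the asymptotic SOS rank]\label{thm:RE}
Fix $n\ge3$ and $0<\eps<1/2$. There is no algorithm that, given a nondegenerate SOS $m\times n$ form $P$ with rational coefficients, distinguishes
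\[
\asos(P)\le(1+\eps)m\qquad\text{from}\qquad\asos(P)\ge\big(\lceil n/2\rceil-\eps\big)m ,
\]
even when one of the two is promised to hold.
\end{Thm}

\begin{proof}
We show that such an algorithm would decide the halting problem. We may assume that $\eps$ is rational. Given a machine, compute the game for $\theta=\eps/(40h^2)$. Let $\cA$ be defined by \eqref{eq:game} together with $\sigma=1$.

If the machine halts, the normalized traces of a perfect solution form a nonnegative point of $\cA$. By linear programming, we either conclude that the machine does not halt or find a rational nonnegative point $\xi^0\in\cA$. In the latter case, apply Proposition~\ref{prop:system} with this base point and $\delta=\theta/q$ to obtain $P$.

If the machine halts, Lemma~\ref{lem:game} gives $r_k(P)\le1+\eps$ for some $k$. Hence $\asos(P)\le(1+\eps)m$.

Suppose that it does not halt, and let $\xi\in\cA(k)$ be $\delta$-bounded. The sign vector with a single $-1$ in position $\omega$ gives $I-2\xi_{e\omega}\preceq(1+\delta)I$, so $\xi_{e\omega}\succeq-\delta I/2$. By Lemma~\ref{lem:game}, $\mu(\xi)\le5\theta=\eps/(8h^2)$. Therefore $r_k(P)\ge h-\eps$ for every $k$, and $\asos(P)\ge(h-\eps)m$.
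\end{proof}

\begin{Cor}\label{cor:RE}
For nondegenerate SOS forms with rational coefficients, the following hold.
\begin{enumerate}
\item[(i)] For fixed $n\ge3$, no algorithm approximates $\asos$ within a constant factor smaller than $\lceil n/2\rceil$. For $n=3$ the factor $2$ is attained. When $n$ is unrestricted, no algorithm attains a constant factor.
\item[(ii)] Let $0<\eps<1/2$, and let $\kappa$ be any computable function from forms to positive integers. There is an $m\times3$ form $P$ with $\asos(P)\le(1+\eps)m$ and $\sos(P^{(k)})\ge(2-\eps)km$ for all $k\le\kappa(P)$.
\end{enumerate}
\end{Cor}

\begin{proof}
The negative statements in (i) follow as in Corollary~\ref{cor:NP}. For $n=3$, output $2m$. For (ii), note that $\sos(P^{(k)})$ is computable by Tarski's decision procedure. If no such form existed, testing whether $\sos(P^{(k)})<(2-\eps)km$ for some $k\le\kappa(P)$ would solve the problem of Theorem~\ref{thm:RE}.
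\end{proof}

\subsection{The $y$-Deficient Case}

The equation $\sigma=1$ forces $K_0\ne0$, so the forms above need not be split. To remain in the $y$-deficient class we drop this equation and add blocks whose rank is small only when $\sigma$ is nearly orthogonal on a large subspace. This costs part of the gap.

\begin{Thm}[Undecidability for $y$-deficient forms]\label{thm:def}
Fix $0<\eps<1/6$. There is no algorithm that, given a nondegenerate $y$-deficient SOS $m\times3$ form $P$ with rational coefficients, distinguishes
\[
\asos(P)\le(1+\eps)m\qquad\text{from}\qquad\asos(P)\ge\big(\tfrac43-\eps\big)m ,
\]
even when one of the two is promised to hold.
\end{Thm}

\begin{proof}
We may assume that $\eps$ is rational. Given a machine, compute the game for $\theta=\eps/12$. Put $\lambda=\theta/(8q)$ and $\delta=\lambda^2$. Let $R$ be the rotation of $\R^2$ through the angle $\varphi=2\arctan\lambda$. It has rational entries, and
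\[
\sin\varphi\ge\lambda,\qquad1-\cos\varphi\le2\lambda^2 .
\]
For a solution $\xi$ of \eqref{eq:game}, consider three kinds of matrices $W$, all linear in $\xi$:
\[
\text{(A)}\ \ I_2\otimes\sigma,\qquad
\text{(B)}\ \ I_2\otimes\xi_e(f),\qquad
\text{(C)}\ \ I_2\otimes\sigma+(R-I_2)\otimes\xi_{e\omega}.
\]
Take kind (C) once for each $(e,\omega)$, take kind (B) $\lceil1/\theta\rceil$ times for each $(e,f)$, and take twice as many matrices of kind (A) as of kind (B). Kind (C) then makes up at most a fraction $\theta$ of the total.

Here $h=2$. Let $K^{12}(\xi)$ be block diagonal with one block $\left(\begin{smallmatrix}0&-W^\top\\W&0\end{smallmatrix}\right)$ for each chosen $W$. The scalar solutions of \eqref{eq:game} define a pencil with $b=4$ and $K_0=0$. Its sets $\cK(k)$ correspond to the solutions in $\Sym_k$. Theorem~\ref{thm:transfer}, with parameters $\eps/2$ and $\delta$, gives a split form $P$. We make it $y$-deficient by a change of variables.

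\medskip
\noindent\textbf{The machine halts.}
For a perfect solution, every $W$ is orthogonal. Then $I+K$ is positive semidefinite of rank $kd$, and $\asos(P)\le(1+\eps)m$.

\medskip
\noindent\textbf{The machine does not halt.}
Fix $k$, take $K$ from Theorem~\ref{thm:transfer}(ii), and divide a corresponding solution $\xi$ by $1+\delta$. All the matrices $W$ are now contractions. So is each $\xi_{e\omega}$, being half the difference of two matrices $\xi_e(f)$.

Call a singular value \emph{large} if it is at least $1-2\delta$. The eigenvalues of $I+K$ are $1$ plus or minus the singular values of $K^{12}$, and $(1-\delta)/(1+\delta)\ge1-2\delta$. Hence
\begin{equation}\label{eq:large}
r_k(P)\ge2-\bar p-\eps/2 ,
\end{equation}
where $\bar p$ is the fraction of large singular values, averaged over the chosen $W$.

Let $\Pi$ be the spectral projection of $\sigma$ for the eigenvalues of absolute value at least $1-2\delta$, and put $\rho=\tau(\Pi)$. For kind (A), the fraction of large singular values is $\rho$. We will show that for kind (B) it is on average at most $2(1-\rho)+13\theta$. Note that
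\begin{equation}\label{eq:Pi}
0\preceq\Pi(I-\sigma^2)\Pi\preceq4\delta I .
\end{equation}

Write $E=\xi_{e\omega}$. Diagonalizing $R$ in kind (C) shows that $\sigma+(\mathrm e^{\mathrm i\varphi}-1)E$ is a contraction. Thus
\[
\sigma^2-(1-\cos\varphi)(\sigma E+E\sigma)+\mathrm i\sin\varphi\,(\sigma E-E\sigma)+|\mathrm e^{\mathrm i\varphi}-1|^2E^2\preceq I .
\]
Compressing by $\Pi$ and using \eqref{eq:Pi}, we obtain $\mathrm i\sin\varphi\,\Pi(\sigma E-E\sigma)\Pi\preceq8\lambda^2I$. The matrix $\Pi(\sigma E-E\sigma)\Pi$ is real and antisymmetric, so its spectrum is symmetric about zero. Therefore
\begin{equation}\label{eq:comm}
\|\Pi(\sigma E-E\sigma)\Pi\|\le8\lambda .
\end{equation}

Define $\xi'_{e\omega}=\frac12\Pi(\sigma\xi_{e\omega}+\xi_{e\omega}\sigma)\Pi$. This array solves \eqref{eq:game}, and each of its lists sums to $\Pi\sigma^2\Pi\preceq I$. The matrix $\sigma(\sigma-2E)$ is a product of contractions, so its symmetric part satisfies $\sigma^2-(\sigma E+E\sigma)\preceq I$. Together with \eqref{eq:Pi}, this gives $\xi'_{e\omega}\succeq-2\delta I\succeq-(\theta/q)I$. By Lemma~\ref{lem:game}, $\mu(\xi')\le5\theta$.

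Now let $X=\xi_e(f)$, and write $\|Y\|_2^2=\tau(Y^\top Y)$. By \eqref{eq:comm},
\[
\|\xi'_e(f)-\sigma\Pi X\Pi\|\le4q\lambda=\theta/2 .
\]
Hence $\mathbb E_{e,f}\|\sigma\Pi X\Pi\|_2^2\le2\mu(\xi')+\theta^2/2\le11\theta$. Since $\|\sigma\Pi X\Pi\|_2\ge(1-2\delta)\|\Pi X\Pi\|_2$ and $4\delta\le1/16$, we get
\[
\mathbb E_{e,f}\|\Pi X\Pi\|_2^2\le12\theta .
\]
As $X$ is a contraction,
\[
\|X\|_2^2=\|\Pi X\Pi\|_2^2+\|(I-\Pi)X\Pi\|_2^2+\|X(I-\Pi)\|_2^2\le\|\Pi X\Pi\|_2^2+2(1-\rho).
\]
The fraction of large singular values of $X$ is at most $\|X\|_2^2+4\delta$, and $4\delta\le\theta$. This proves the bound for kind (B). Consequently
\[
\bar p\le\tfrac23\rho+\tfrac13\big(2(1-\rho)+13\theta\big)+\theta\le\tfrac23+6\theta .
\]
By \eqref{eq:large}, $r_k(P)\ge\frac43-\eps$ for every $k$, so $\asos(P)\ge(\frac43-\eps)m$. An algorithm for the gap problem would therefore decide whether the machine halts.
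\end{proof}

\section{Conclusion}

A nondegenerate SOS form with two columns has SOS rank $m$ or $m+1$ and asymptotic SOS rank $m$. With three columns, both ranks lie between $m$ and $2m$ for $m\ge3$. Telling the two ends of this interval apart is NP-hard for the SOS rank and undecidable for the asymptotic SOS rank. The first statement holds already for $y$-deficient forms, and it extends with optimal constants to split forms with any fixed number $n\ge3$ of columns.

The following questions remain open.

\begin{enumerate}
\item \textbf{The asymptotic rank of $y$-deficient forms.} The threshold for computable approximation lies between $4/3$ and $2$. Is it $2$?
\item \textbf{General forms with four or more columns.} We have found the order of the best approximation factor, but not its exact value. Can the factor $\lceil n/2\rceil$ in Theorems~\ref{thm:NP} and \ref{thm:RE} be raised to $\limsup_m\BSR(m,n)/m$ when the forms are not required to be split?
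\item \textbf{Simple and diagonal forms.} Our forms contain many cross terms. How hard is it to compute the SOS rank of a simple or diagonal form?
\end{enumerate}

\end{document}
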